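# A CANTOR SET OF OPTIMAL SAMPLE SIZES FOR MANY STRONGLY CORRELATED NORMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study static budget allocation for selection by sample means among $k$ normal designs with known parameters and common random numbers. The inferior designs have a common variance and a common correlation $\rho$, and their gaps to the best design fill an interval bounded away from zero. The required probability of correct selection is fixed in $(1/2,1)$, and $k\to\infty$. Suppose that $(1-\rho)\log k$ has a finite limit and that one degenerate case is excluded. Then every limiting distribution of asymptotically optimal sample sizes is atomless and lives on a nowhere dense set of Hausdorff dimension $1/2$. Every fixed rule that is continuous in the gap wastes at least a fixed fraction of the budget, while the best rule with $m$ distinct sample sizes wastes a fraction $m^{-2+o(1)}$. When all $k$ designs are equicorrelated with equal variances, this regime lies between the classical inverse-square rule and equal allocation.

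## 1 INTRODUCTION

Optimal computing budget allocation (OCBA) divides simulation effort among $k$ designs so that the best one is likely to have the largest sample mean (Chen et al. 2000). Fu et al. (2004, 2007) extended it to correlated sampling and solved the two-design problem exactly. For more designs, they replaced the probability of correct selection (PCS) by the smallest standardized gap. This surrogate sees only the correlations with the best design, and it yields sample sizes that vary continuously with the gaps. We ask what the remaining correlations, those among the inferior designs, do to the shape of the exact optimum.

They can destroy its continuity everywhere. For many strongly correlated designs, in the model of Section 2, the optimal sample size is a strictly decreasing function of the gap that jumps in every interval. Its values form a set of dimension $1/2$. This structure is necessary even for optimality to first order in the budget.

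Earlier structural results mostly concern a large budget with $k$ fixed. Glynn and Juneja (2004) optimize the error exponent, and Fu et al. (2004) report that, under regularity conditions, the surrogate and exact allocations stay a bounded distance apart. Pasupathy et al. (2014) let $k$ grow after passing to the exponent and obtain closed-form rules. Cao et al. (2023) give a finite-budget rule for independent designs. Zhang and Peng (2024) differentiate the exact PCS with respect to the correlations at a prescribed allocation. We optimize the exact PCS at a fixed confidence level, and we know of no earlier description of that optimum for many correlated designs.

Two known facts about Brownian motion lie behind the result. Monitoring a barrier at spacing $h$ acts like moving it by order $\sqrt h$ (Siegmund 1979; Broadie, Glasserman, and Kou 1997). Also, dimension $1/2$ is critical for hitting a prescribed Cantor function (Antunović et al. 2011). Here the boundary is not prescribed, and the optimization forces it to have that dimension.

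## 2 PROBLEM SETTING

Design $i$ has mean $\mu_i$, design 1 is best, and $\Delta_i=\mu_1-\mu_i$. Design $i$ is run on the first $N_i$ of a common sequence of random number streams, giving the sample mean $\bar J_i$. Outputs are jointly normal with covariances $\sigma_{ij}$, so
$$\operatorname{Cov}(\bar J_i,\bar J_j)=\frac{\sigma_{ij}}{\max(N_i,N_j)},\qquad \mathrm{PCS}=P(\bar J_1>\bar J_i,\ i=2,\dots,k).$$
As in Fu et al. (2004), the $N_i>0$ are continuous variables. We assume the following throughout.

**(A1)** The gaps lie in $[a,b]$, where $0<a<b$. Their empirical distribution converges to a law $\nu$ whose density on $[a,b]$ lies between two positive constants.

**(A2)** The inferior designs have variance 1 and pairwise correlation $\rho_k\in(0,1]$. The best design has a fixed variance $c^2>0$ and correlation $r_k$ with each inferior design, where $r_k^2\le\rho_k$.

Unit variance is only a normalization, since multiplying all covariances by $\sigma^2$ multiplies all sample sizes by $\sigma^2$. Put
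$$t_i=1/N_i,\qquad \theta_k=r_k/\sqrt{\rho_k},\qquad \gamma_k=\sqrt{2(1-\rho_k)\log k}.$$
Let $B$ be a standard Brownian motion and let $Z_1,Z_2,\dots$ be independent standard normals, independent of $B$. Comparing covariances shows that we may take
$$\bar J_1=\mu_1+c\Big(\theta_kB(t_1)+\sqrt{(1-\theta_k^2)t_1}\,Z_1\Big),\qquad \bar J_i=\mu_i+\sqrt{\rho_k}\,B(t_i)+\gamma_k\sqrt{t_i}\,\frac{Z_i}{\sqrt{2\log k}}\quad(i\ge2).\tag{1}$$

Fix $P^*\in(1/2,1)$. Let $T_k$ be the infimum of $\sum_iN_i$ subject to $\mathrm{PCS}\ge P^*$. Let $T_k^{(m)}$ be the same infimum when $N_2,\dots,N_k$ take at most $m$ distinct values. Call a sequence of allocations *efficient* if
$$\liminf_k\mathrm{PCS}\ge P^*\quad\text{and}\quad\limsup_k\sum_iN_i/T_k\le1.$$
Exact minimizers are efficient, and so are the maximizers of PCS at the same budgets.

The main regime is the following.

**(A3)** $\gamma_k\to\gamma<\infty$, $r_k\to r$, and $(\gamma,c,r)\ne(0,1,1)$.

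It includes the model in which all $k$ designs have equal variances and a common correlation $\rho_k$, with $(1-\rho_k)\log k$ tending to a positive limit. It also includes perfectly correlated inferior designs competing with an independent best design.

**Theorem 1** *Assume (A1)–(A3). Then $T_k/k$ converges to some $V\in(0,\infty)$, and the following hold.*

*(a) Every efficient sequence has a subsequence along which the empirical distribution of $(\Delta_i,N_i)_{i\ge2}$ converges. Every such limit is the law of $(X,n(X))$, where $X\sim\nu$ and $n$ is strictly decreasing with a jump in every subinterval of $(a,b)$. The law of $n(X)$ has no atoms. Its support is nowhere dense and has Hausdorff and packing dimension $1/2$.*

*(b) There is an $\eta>0$ with the following property. If $n:[a,b]\to(0,\infty)$ is continuous, $\max_{i\ge2}|N_i-n(\Delta_i)|\to0$, and $\liminf_k\mathrm{PCS}\ge P^*$, then $\liminf_k\sum_iN_i/T_k\ge1+\eta$.*

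*(c) For each $m$, $T_k^{(m)}/k$ converges to some $V_m$. There is a constant $C$ such that, for all $m\ge2$,*
$$\frac1{Cm^2\log m}\le V_m-V\le\frac{C(\log m)^{14}}{m^2}.$$

For comparison with (c), rounding a smooth, strictly sloped rule up to $m$ levels costs order $1/m$. The next theorem describes the two sides of this regime.

**Theorem 2** *Assume (A1) and (A2).*

*(i) If $\gamma_k\to\infty$, then $T_k\sim k\gamma_k^2\int x^{-2}\,d\nu$, and every efficient sequence satisfies $k^{-1}\sum_{i\ge2}|N_i/\gamma_k^2-\Delta_i^{-2}|\to0$.*

*(ii) If $c=1$, $r_k=\rho_k<1$ and $\gamma_k\to0$, then $T_k\sim k\gamma_k^2/a^2$, and every efficient sequence satisfies $k^{-1}\sum_{i\ge2}|N_i/\gamma_k^2-a^{-2}|\to0$.*

Thus, with equal variances and a common correlation, the optimum passes from the inverse-square rule of independent OCBA to equal allocation, and it does so through Cantor sets.

## 3 SOLUTION AT THE TWO EXTREMES

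Let $\Phi$ be the standard normal distribution function, $p_0=(P^*+1/2)/2$, and $z=\Phi^{-1}(p_0)>0$. We repeatedly use the fact that the maximum of the $Z_i$ over a fixed positive fraction of the designs, divided by $\sqrt{2\log k}$, tends to 1 in probability.

**Lemma 1** *Suppose that $\liminf_k\mathrm{PCS}\ge P^*$. For large $k$ and all $i\ge2$,*
$$(\sqrt{t_i}-c\sqrt{t_1})^2\le t_i+c^2t_1-2cr_k\min(t_1,t_i)\le b^2/z^2.\tag{2}$$
*For each $\epsilon>0$, the fraction of designs with $\gamma_k\sqrt{t_i}>(1+\epsilon)\Delta_i$ tends to zero.*

*Proof.* The middle term of (2) is $\operatorname{Var}(\bar J_1-\bar J_i)$, and $P(\bar J_1>\bar J_i)\ge p_0$ for large $k$. This gives (2).

Suppose that the stated fraction stays bounded away from zero along a subsequence. Let $I$ maximize $Z_i$ among those designs. With probability tending to 1, the last term of $\bar J_I$ in (1) exceeds $\Delta_I$. Given $Z_2,\dots,Z_k$, the remaining noise in $\bar J_I-\bar J_1$ is a centered normal variable. Hence $\mathrm{PCS}\le1/2+o(1)$, a contradiction. ∎

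*Proof of Theorem 2.* For (i), take $N_1=\gamma_k^2$ and $N_i=(1+\epsilon)^2\gamma_k^2/\Delta_i^2$. All $t_i$ tend to zero uniformly, so the Brownian terms and the noise of design 1 vanish. With probability tending to 1, the last term in (1) is at most $\Delta_i/(1+\epsilon/2)$ for every $i$. Hence $\mathrm{PCS}\to1$.

Conversely, Lemma 1 gives $k^{-1}\sum_{i\ge2}(\Delta_i^{-2}-N_i/\gamma_k^2)^+\to0$ whenever $\liminf\mathrm{PCS}\ge P^*$. These two facts determine $T_k$ to first order, and they force the positive parts of $N_i/\gamma_k^2-\Delta_i^{-2}$ to vanish on average for an efficient sequence.

For (ii), give every design $(1+\epsilon)^2\gamma_k^2/a^2$ replications. The Brownian terms cancel, and $\mathrm{PCS}\to1$. Conversely, Lemma 1 and (A1) supply a design $j$ with $\gamma_k\sqrt{t_j}\le a+o(1)$. By (2), $|\sqrt{t_i}-\sqrt{t_j}|\le2b/z$ for all $i\ge2$. Therefore $N_i/\gamma_k^2\ge a^{-2}-o(1)$ uniformly, and we conclude as in (i). ∎

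## 4 THE LIMITING PROBLEM

From now on, (A3) is in force, so $\rho_k\to1$. A *profile* is a pair $(s,t)$, where $s\ge0$ and $t:[a,b]\to[0,\infty)$ is bounded and Borel. Here $s$ stands for $1/N_1$, and $t(x)$ for the reciprocal sample size at gap $x$. We refer to values of $t$ as *times*. Define
$$G(u)=B(u)+\gamma\sqrt u-c\Big(rB(s)+\sqrt{(1-r^2)s}\,Z_1\Big),$$
$$E(s,t)=\{G(t(x))\le x\text{ for all }x\in[a,b]\},\qquad p(s,t)=P(E(s,t)),\qquad L(t)=\int\frac{d\nu(x)}{t(x)}.$$
A profile is *feasible* if $p(s,t)\ge P^*$. Let $V$ be the infimum of the cost $L$ over feasible profiles, and let $V_m$ be the infimum over those with at most $m$ values of $t$. Both are finite, because a small constant profile is feasible.

Since $G$ is continuous, replacing $t(x)$ by $\sup_{y\le x}t(y)$ does not lower $p$, raise $L$, or add values. We may therefore take $t$ nondecreasing when convenient.

Below, $C$ denotes a positive constant that may change from line to line. It depends only on the model, on $P^*$, and on the optimal profile fixed in Section 5. "Small" means below a threshold with the same dependence.

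### 4.1 Trading Probability for Budget

We use two standard Gaussian inequalities.

**(G1)** Let $M=\sup_\alpha(Y_\alpha-y_\alpha)$, where $(Y_\alpha)$ is a separable centered Gaussian family with standard deviations at most $S$. The isoperimetric inequality (Borell 1975; Sudakov and Tsirel'son 1978) gives, for $\epsilon>0$,
$$\Phi^{-1}(P(M\le\epsilon))\ge\Phi^{-1}(P(M\le0))+\epsilon/S.$$

**(G2)** Let $h$ be Lipschitz and compactly supported, with $h(0)=0$ and $\|h\|^2=\int(h')^2$. For an event $A$, let $A_h$ be the event that $A$ occurs when $B$ is replaced by $B+h$. The Cameron–Martin formula and the Neyman–Pearson lemma give $\Phi^{-1}(P(A_h))\ge\Phi^{-1}(P(A))-\|h\|$. In particular, $P(A_h)\ge P(A)-\|h\|$. Moreover, if $P(A)\ge q$ with $0<q\le1/2$, then
$$P(A_h)\ge q\exp\Big\{-\|h\|\Big(\sqrt{2\log(1/q)}+\|h\|+1\Big)\Big\},\tag{3}$$
because the normal hazard rate at $y\ge0$ is at most $y+1$.

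**Lemma 2** *(i) There is a constant $R$ such that $p(s,t)\ge p_0$ implies $s\le R$, $\sup t\le R$, and $\operatorname{sd}G(t(x))\le b/z$ for all $x$. In particular, $V>0$.*

*(ii) If $P(G(t(x))\le x+\epsilon\text{ for all }x)\ge P^*$, then $(1+\epsilon/a)^{-2}(s,t)$ is feasible.*

*(iii) Every profile satisfies*
$$V-L(t)\le C\,(P^*-p(s,t))^+.\tag{4}$$

*Proof.* (i) Each $u=t(x)$ satisfies
$$\gamma\sqrt u+z\sqrt{u+c^2s-2cr\min(s,u)}\le b.$$
The left side is continuous and homogeneous of degree $1/2$ in $(s,u)$. By (A3), it vanishes only at the origin. Hence $s$ and $u$ are bounded.

(ii) Replacing $(s,t)$ by $\lambda^{-2}(s,t)$ divides the process $G(t(\cdot))$ by $\lambda$ in distribution. Also, $(1+\epsilon/a)x\ge x+\epsilon$.

(iii) Let $\delta=(P^*-p(s,t))^+$. If $p(s,t)\ge p_0$, then (i) and (G1) show that (ii) applies with $\epsilon=C\delta$. Thus $V\le(1+C\delta)^2L(t)$, which gives (4). If $p(s,t)<p_0$, then (4) holds for large $C$ because $L\ge0$. ∎

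### 4.2 Passage to the Limit

**Proposition 1** *$T_k/k\to V$ and $T_k^{(m)}/k\to V_m$. For an efficient sequence, the empirical distributions of $(\Delta_i,t_i)_{i\ge2}$ are tight. Every limit is the law of $(X,t(X))$ for a feasible nondecreasing profile with $L(t)=V$.*

*Proof. Lower bound.* Consider allocations along a subsequence with $\liminf\mathrm{PCS}\ge P^*$ and $k^{-1}\sum_{i\ge2}N_i\to W<\infty$. We first show that $t_1,\dots,t_k$ are uniformly bounded. If $\gamma>0$, Lemma 1 bounds one $t_i$, and then (2) bounds all of them. If $\gamma=0$, then $(c,r)\ne(1,1)$, so the middle term of (2) is at least $(t_1+t_i)/C$ for large $k$.

Pass to a further subsequence along which $t_1\to s$ and the empirical distribution of $(\Delta_i,t_i)$ converges to $\Pi$. Take finitely many points of $\operatorname{supp}\Pi$ and an $\epsilon$-neighborhood of each. For large $k$, each neighborhood contains a fixed positive fraction of the designs. If $I$ maximizes $Z_i$ in one of them, then (1) gives
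$$\bar J_I-\bar J_1=G(t_I)-\Delta_I+o_P(1).$$
So, with probability at least $P^*$, every one of the neighborhoods contains a point $(y,u)$ with $G(u)\le y+\epsilon$. Let $\epsilon\to0$, and then let the chosen points become dense in the support. By continuity of $G$,
$$P\big(G(u)\le y\text{ for all }(y,u)\in\operatorname{supp}\Pi\big)\ge P^*.$$

The compact set $\operatorname{supp}\Pi$ projects onto $[a,b]$. Hence
$$t(x)=\max\{u:(y,u)\in\operatorname{supp}\Pi,\ y\le x\}\tag{5}$$
defines a feasible nondecreasing profile. Since $u\le t(y)$ on the support, and $1/u$ is lower semicontinuous,
$$V\le L(t)\le\int u^{-1}\,d\Pi\le W.\tag{6}$$
If the allocations use at most $m$ values, so does $t$, and $V_m\le W$.

*Upper bound.* Let $(s,t)$ be feasible and nondecreasing with finite cost, and let $\delta>0$. Choose $a=x_0<\dots<x_J=b$ with mesh at most $a\delta/3$. Set
$$t_1=\max\{s/(1+\delta)^2,\,k^{-1/2}\},\qquad t_i=t(x_j)/(1+\delta)^2\quad\text{for }\Delta_i\in(x_{j-1},x_j],$$
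placing $\Delta_i=a$ in the first interval. These times are positive, and $\limsup k^{-1}\sum_iN_i\le(1+\delta)^2L(t)$. By (1) and Brownian scaling,
$$\liminf\mathrm{PCS}\ge P\big(G(t(x_j))<(1+\delta)x_{j-1}\ \forall j\big)\ge P\big(G(t(x))\le x+a\delta/3\ \forall x\big).$$
The last probability exceeds $P^*$ by (G1). The construction adds no new values, so letting $\delta\to0$ proves both limits.

Finally, an efficient sequence has $W\le V$. Equality then holds throughout (6), so $u=t(y)$ for $\Pi$-almost every $(y,u)$. ∎

## 5 STRUCTURE OF THE OPTIMAL PROFILE

Designs with equal sample sizes share their Brownian noise, so the one with the smallest gap shelters the others. This rewards merging. A sheltered design, however, can give up a few replications almost for free, which rewards splitting. We show that the two effects balance when a range $\epsilon$ of gaps occupies a range of about $\epsilon^2$ in time.

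Fix an optimal nondecreasing profile $(s,t)$, which exists by Proposition 1, and write $E=E(s,t)$. By continuity of $G$, we may assume that $t$ is right-continuous on $[a,b)$ and left-continuous at $b$. Let $\pi$ be the law of $t(X)$. Its support $K$ is the closure of the range of $t$.

For small $\epsilon$, put
$$\tau(\epsilon)=\frac{\epsilon^2}{80\log(1/\epsilon)}.$$
If $|v-u|\le2\tau(\epsilon)$, then $\gamma|\sqrt v-\sqrt u|\le\epsilon/2$, and the normal tail bound gives
$$P(|G(v)-G(u)|>\epsilon)\le2\epsilon^5.\tag{7}$$
We also use the fact that raising a time from a value at most $R$ by at least $\tau\le1$ lowers its reciprocal by at least $\tau/C$.

### 5.1 Splitting

**Lemma 3** *For small $\epsilon$ and all $[x,x+2\epsilon]\subset[a,b]$, we have $t(x+2\epsilon)-t(x)>\tau(\epsilon)$. Consequently, $t$ is strictly increasing, and every interval $I$ of small length $w$ satisfies*
$$\pi(I)\le C\sqrt{w\log(1/w)}.\tag{8}$$

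*Proof.* Suppose that the inequality fails, and write $\tau=\tau(\epsilon)$. Move all gaps in $[x+\epsilon,x+2\epsilon]$ to the time $v=t(x)+2\tau$. This saves at least $\epsilon\tau/C$.

On $E\cap\{|G(v)-G(t(x))|\le\epsilon\}$, we have $G(v)\le x+\epsilon$, so the new constraints hold. By (7), $p$ falls by at most $2\epsilon^5$. Then (4) gives $\epsilon\tau\le C\epsilon^5$, which is false for small $\epsilon$.

For (8), take $\epsilon=9\sqrt{w\log(1/w)}$. Then $\tau(\epsilon)\ge w$, so $t^{-1}(I)$ has length at most $2\epsilon$. ∎

It follows that $\beta(u)=\sup\{x:t(x)\le u\}$ is continuous for $u\ge t(a)$ and satisfies $\beta(t(x))=x$. Thus
$$E=\{G(u)\le\beta(u)\text{ for all }u\in K\}.$$
The next lemma shows that optimality forces $G$ to approach this boundary, with a probability that we can bound from below.

**Lemma 4** *Let $\epsilon$ be small, $\epsilon^2\le y\le\epsilon$, and $u\in K$ with $\beta(u)\ge a+y$. Then*
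$$P\big(E\cap\{G(u)>\beta(u)-2\epsilon\}\big)\ge y\,\tau(\epsilon)/C.$$

*Proof.* Call this event $A$. The gaps in $[\beta(u)-y,\beta(u))$ have times at most $u$. Moving them to $v=u+\tau(\epsilon)$ saves at least $y\tau(\epsilon)/C$.

On $(E\setminus A)\cap\{|G(v)-G(u)|\le\epsilon\}$, we have $G(v)\le\beta(u)-\epsilon$, so the new constraints hold. By (4) and (7),
$$y\tau(\epsilon)\le C\,(P(A)+2\epsilon^5).$$
Since $y\ge\epsilon^2$, the term $\epsilon^5$ is negligible compared with the left side. ∎

### 5.2 Merging

We need a converse of (4), which turns spare probability into a budget saving.

**Lemma 5** *There is a $w_0>0$ such that every feasible nondecreasing profile $(s,\tilde t)$ with $\sup|\tilde t-t|\le w_0$ satisfies*
$$p(s,\tilde t)-P^*\le C\,(L(\tilde t)-V).$$
*In particular, $p(s,t)=P^*$.*

*Proof.* Since $t$ is strictly increasing, we can choose $a<x_1<x_2<x_3<b$ with $s\notin[t(x_1),t(x_3)]$. Choose $w_0$ so that $t(x_3)-t(x_2)\ge3w_0$ and the interval $[t(x_1)-w_0,t(x_3)+w_0]$ contains neither $0$ nor $s$. Fix a compactly supported Lipschitz function $h\ge0$ that equals 1 on this interval and vanishes at $0$ and $s$.

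For $0\le\delta\le x_2-x_1$, set $\hat t(x)=\tilde t(\min(x+\delta,x_3))$ on $[x_1,x_3]$, and $\hat t=\tilde t$ elsewhere. If $E(s,\tilde t)$ holds for $B+\delta h$, then $E(s,\hat t)$ holds for $B$. By (G2),
$$p(s,\hat t)\ge p(s,\tilde t)-\delta\|h\|.$$
The function $g=1/\tilde t$ is nonincreasing, so
$$L(\tilde t)-L(\hat t)\ge\frac1C\int_{x_1}^{x_3}\big[g(x)-g(\min(x+\delta,x_3))\big]dx=\frac1C\int_{x_1}^{x_1+\delta}\big[g(x)-g(x_3)\big]dx\ge\frac{\delta}{C}.$$
Take $\delta=\min\{x_2-x_1,\,(p(s,\tilde t)-P^*)/\|h\|\}$. Then $\hat t$ is feasible, so $L(\hat t)\ge V$, and the claim follows. ∎

**Lemma 6** *For small $\epsilon$, $1/t(a+\epsilon)\le C\log(1/\epsilon)$.*

*Proof.* For any $\epsilon\le b-a$, move all gaps in $[a,a+\epsilon]$ to the time $t(a+\epsilon)$. On $E$, the new constraints are violated by at most $\epsilon$. By Lemma 2(ii), the saving is at most $C\epsilon$. It is also at least
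$$\frac{\epsilon}{C}\left[\frac1{t(a+\epsilon/2)}-\frac1{t(a+\epsilon)}\right].$$
The bracket is therefore bounded, and summing over dyadic values of $\epsilon$ proves the lemma. ∎

For small $w$, write $\ell=\log(1/w)$ and $K_w=\{u\in K:\beta(u)\ge a+\sqrt w\}$. Every $u\in K_w$ satisfies $u\ge t(a+\sqrt w/2)$, so
$$1/u\le C\ell\qquad(u\in K_w).\tag{9}$$

**Lemma 7** *Let $w$ be small, and let $u_0<u$ be points of $K_w$ whose distance $d=u-u_0$ lies in $[w,\sqrt w]$. If $I=[u_0,u+d]$ does not contain $s$, then*
$$\pi(I)\ge\frac{\sqrt w}{C\ell^{9/2}}.$$

*Proof.* Put $\epsilon=\sqrt{d/\ell}$ and $y=\sqrt{w/\ell}$. Then $\epsilon^2\le y\le\epsilon$ and $\tau(\epsilon)\ge d/(80\ell^2)$. By Lemma 4, the event $A=E\cap\{G(u)>\beta(u)-2\epsilon\}$ has probability at least
$$q=\frac{yd}{C\ell^2},$$
and $q\ge w^2$ for small $w$.

Let $h$ be the tent function supported on $I$ with peak $2\epsilon$ at $u$. Then $h(0)=h(s)=0$ and $\|h\|^2=8\epsilon^2/d=8/\ell$. Since $\log(1/q)\le2\ell$, inequality (3) gives $P(A_{-h})\ge q/C$.

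On $A_{-h}$, we have $G(u)>\beta(u)$, so $E$ fails. However, every constraint at a time outside the interior of $I$ still holds, including $G(u_0)\le\beta(u_0)$.

Now define $\tilde t(x)=u_0$ if $t(x)\in I$, and $\tilde t(x)=t(x)$ otherwise. This profile is nondecreasing and within $2\sqrt w\le w_0$ of $t$. Every gap that was moved is at least $\beta(u_0)$. Hence $E(s,\tilde t)$ contains both of the disjoint events $E$ and $A_{-h}$, and
$$p(s,\tilde t)\ge P^*+q/C.$$
By (9), the additional cost is at most $2d\,\pi(I)/u_0^2\le Cd\ell^2\pi(I)$. Lemma 5 gives $q\le Cd\ell^2\pi(I)$, that is, $\pi(I)\ge y/(C\ell^4)$. ∎

### 5.3 The Dimension

**Lemma 8** *For small $w$, the set $K_w$ is covered by at most $C\ell^6/\sqrt w$ disjoint intervals $[u_j,u_j+w)$ with $u_j\in K_w$.*

*Proof.* Let $u_1=\min K_w$ and $u_{j+1}=\min\{u\in K:u\ge u_j+w\}$, for as long as this set is nonempty. The resulting intervals cover $K_w$. Put $d_j=u_{j+1}-u_j$.

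At most $R/\sqrt w$ indices have $d_j>\sqrt w$. Divide the others into at most $C\ell$ classes of the form $D\le d_j<2D$. Within a class, the intervals $I_j=[u_j,u_j+2d_j]$ have lengths less than $4D$, and their left endpoints are at least $D$ apart. So no point lies in more than four of them.

In each class, at most four of the $I_j$ contain $s$. Lemma 7 applies to the rest, whose $\pi$-measures sum to at most 4. Each class therefore has at most $C\ell^{9/2}/\sqrt w$ members. ∎

*Proof of Theorem 1(a).* By Proposition 1, every limit has the stated form with $n=1/t$ for an optimal profile. By Lemma 3, $t$ is strictly increasing and $\pi$ has no atoms. The mass distribution principle (Falconer 2014) and (8) give $\dim_HK\ge1/2$.

By Lemma 8, each set $K\cap\{\beta\ge a+\delta\}$ with $\delta>0$ has upper box dimension at most $1/2$. Countably many of these sets cover $K\setminus\{t(a)\}$. So the packing dimension of $K$ is at most $1/2$, and both dimensions equal $1/2$.

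Thus $K$ is compact, has no isolated points, and contains no interval: it is a Cantor set. A strictly increasing function with range in $K$ must jump in every interval. Finally, $u\mapsto1/u$ is locally bi-Lipschitz on $(0,\infty)$, so the conclusions transfer from $t$ to $n$. ∎

## 6 CONTINUOUS RULES AND RULES WITH FEW SAMPLE SIZES

### 6.1 Continuous Rules

*Proof of Theorem 1(b).* Suppose that no such $\eta$ exists. For a continuous rule $n$, the support of $\Pi$ in Proposition 1 is the graph of $1/n$, so the profile (5) is continuous. We therefore obtain feasible, continuous, nondecreasing profiles $(s^j,t^j)$ with $L(t^j)\to V$.

By Lemma 2(i) and Helly's theorem, we may assume that $s^j\to s$ and $t^j\to t$ pointwise. Fatou's lemma gives $L(t)\le V$. Let
$$\bar E=\{G(u)\le x\text{ for all }x\in(a,b)\text{ and }u\in[t(x-),t(x+)]\}.$$
For each such pair $(x,u)$, the intermediate value theorem provides $x_j\to x$ with $t^j(x_j)\to u$. Hence $\bar E$ contains $\limsup_jE(s^j,t^j)$, and $P(\bar E)\ge P^*$.

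Normalize $t$ at its discontinuities as in Section 5. Then $\bar E\subset E(s,t)$, so $(s,t)$ is optimal. By Section 5.3, $t$ jumps at some $x\in(a,b)$. Choose an open interval $U\subset(t(x-),t(x+))$ that does not contain $s$, and a point $u\in U$.

The event $E(s,t)$ is determined by $Z_1$ and the values of $B$ outside $U$. Given these, $B(u)$ is a nondegenerate normal variable. Thus $P(E(s,t)\cap\{G(u)>x\})>0$, and so $p(s,t)>P(\bar E)\ge P^*$. This contradicts Lemma 5. ∎

### 6.2 Rules with $m$ Sample Sizes

*Proof of Theorem 1(c).* Convergence is part of Proposition 1. Since $V_m$ is finite and nonincreasing, it suffices to prove the bounds for large $m$.

For the lower bound, take any feasible profile with at most $m$ values $v_j$, attained on sets $S_j$. Let $\epsilon=(b-a)/(2m)$. Move each gap $x\in S_j$ with $x\ge\inf S_j+\epsilon$ to the time $v_j+\tau(\epsilon)$. The gaps moved have total length at least $(b-a)/2$, so the saving is at least $\tau(\epsilon)/C$.

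The original constraints imply $G(v_j)\le\inf S_j$. By (7), the probability therefore falls by at most $2m\epsilon^5$. Inequality (4) shows that the original cost was at least
$$V+\tau(\epsilon)/C-Cm\epsilon^5\ge V+\frac1{Cm^2\log m}.$$

For the upper bound, start from an optimal profile and a small $w$. For $x\ge a+\sqrt w$, replace $t(x)\in[u_j,u_j+w)$ by $u_j$, using the cover of Lemma 8. The new constraints hold on $E$. By (9), the cost rises by at most $Cw\ell^2$.

Next, divide $[a,a+\sqrt w)$ into $\lceil w^{-1/2}\rceil$ intervals of length at most $w$. On each, use the value of $t$ at the right endpoint. This does not raise the cost, and on $E$ the constraints are violated by at most $w$. By Lemma 2(ii),
$$V_m\le(1+w/a)^2(V+Cw\ell^2)\qquad\text{whenever }m\ge C\ell^6/\sqrt w.$$
Taking $w$ to be a large constant multiple of $m^{-2}(\log m)^{12}$ completes the proof. ∎

## 7 REMARKS

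The Cantor structure belongs to the limit under (A3). For fixed $\rho<1$, Theorem 2(i) applies instead. We have not proved that the optimal profile is unique, estimated $\eta$, or obtained a rate of convergence in $k$. The powers of the logarithms are not optimized. As in the allocation problem of Fu et al. (2004), the allocation is static, is computed from the true parameters, and is followed by selection of the largest sample mean. Sequential procedures and regression estimators are outside the scope of these results.
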